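\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Tab}{\mathcal{T}}
\newcommand{\Play}{\mathrm{Play}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-Player Bandits: The Non-Oblivious Case\\[4pt]
\large Tight Regret against Delayed Adversaries, without Collision Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study players who share a set of arms, earn nothing when they collide, and have neither a communication channel nor common randomness. Their optimal regret over $T$ rounds is about $\sqrt T$ against an oblivious adversary, and linear against a fully adaptive one. We determine what happens in between. Our adversary sees all actions with a delay of $d$ rounds, and may also keep $s$ bits about the more recent ones. It knows the players' strategy and is computationally unbounded. For any fixed numbers of players and arms, we prove that the minimax regret is $\min\{T,\ \sqrt T+(s+1)T/d\}$, up to logarithmic factors. The upper bound holds even if collisions cannot be detected, and the lower bound holds even if they can.
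\end{abstract}

\section{Introduction}
In the Multi Armed Bandit (MAB) problem, a learner repeatedly picks one of $N$ arms and sees only the loss of that arm. In the adversarial version, the losses are either fixed in advance (an \emph{oblivious} adversary) or chosen in reaction to past play (a \emph{non-oblivious} one). For a single player the distinction hardly matters, since $\tO(\sqrt T)$ regret is attainable in both cases \citep{auer}.\footnote{The notation $\tO$ and $\tilde\Theta$ hides powers of $\log T$.}

It matters a great deal when $K$ players share the arms and must avoid each other, as users of a cognitive radio network do. \citet*{alk} obtained $\tO(T^{2/3})$ regret for this problem against oblivious adversaries, and remarked that standard techniques should extend the result to non-oblivious ones. \citet*{blps} showed that no such extension exists in general: without shared randomness, an adaptive adversary forces linear regret. Later work therefore kept the oblivious assumption. It culminated in the $\tO(\sqrt T)$ bound of \citet{gan}, which does not even need collisions to be observable.

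Yet radio environments do react. Other transmitters back off, and jammers follow the traffic. What limits them is that processing observations takes time, and that only so much can be tracked in real time. Neither of the two known extremes tells us what is achievable in such an environment.

In this work we answer this question. An \emph{$(s,d)$-adversary} has unlimited access to all actions that are at least $d$ rounds old, and has $s$ bits of memory which it updates after every round. For fixed $2\le K<N$ we show that the minimax regret is
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\frac{(s+1)\,T}{d}\Big\}\Big),
\]
with or without collision information (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound is polynomial in $K$ and $N$, and uses no cryptographic assumption. For pure delay ($s=0$), sublinear regret is possible exactly when $d\to\infty$, and a delay of $\sqrt T$ already restores the oblivious rate. An adversary that has only its memory ($d=T$) needs about $\sqrt T$ bits before it can spoil that rate.

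Our main technique is a way to agree on a secret key at a regret cost of $\tO(s+1)$, which the players repeat about every $d$ rounds. The obstacle is impersonation. A collision looks exactly like a zero reward, so the adversary can imitate any signal that a player can send. We therefore index the key by the rounds and arms in which one player, the coordinator, earned a positive reward. Every other player can check that she was elsewhere in all of those rounds. An impostor could pass this check only by remembering more than $s$ bits about recent play. The lower bound shows that this effort is necessary: unless the players collide about $s+1$ times every $d$ rounds, up to a logarithm, the adversary can learn their hidden correlation within its memory.

\paragraph{Related Work}
The adversarial multi-player problem was posed by \citet{rss}; see \citet{survey} for a survey. From \citet{alk} we take the overall design: one learning coordinator, followers, a random permutation of the chosen arms, and blocks made of Coordinate and Play phases. \citet{blps} combined a fast and a slow player to obtain $\tO(\sqrt T)$ regret for two players with collision information. Without that information they obtained $\tO(T^{1-1/(2K)})$, and \citet{shi} gave bounds that depend on how often rewards vanish.

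The closest work is \citet{gan}, who obtains $\tO(K^{3/2}\sqrt{NT})$ against oblivious adversaries without collision information. We use three ideas from that paper: charging communication to the number of arms with positive reward, replacing acknowledgments by the coordinator's own count of positive rewards, and reading the common randomness from a public table. The last one goes back to \citet{ahlswede} and \citet{newman}. Gan's key agreement runs once, is charged $\tO(\sqrt T)$ regret, and relies on the rewards being fixed before the table index is drawn. In the oblivious case that algorithm has a better dependence on $N$ than ours, and unlike ours it runs in polynomial time.

Limited adversaries have been studied in several other areas. These include single-player policy regret \citep{adt}, key agreement with bounded storage \citep{cm}, coding against delayed jammers \citep{djls}, and concealed correlation in repeated games \citep{bn,bp}. Our analysis of the table adapts the moment method used for random oracles with auxiliary input \citep{unruh,ik,cglq}. Our lower bound combines the one-round argument of \citet{blps} with entropy accounting in the spirit of \citet{gt}.

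\section{Background and Setting}

\subsection{Background}
We work with rewards $r_i^t=1-l_i^t\in[0,1]$ in place of losses $l^t_i$, and write $[N]=\{1,\dots,N\}$. A single player who picks arm $I^t=i$ with probability $p^t_i$ can form the estimates
\begin{equation}\label{eq:est}
g^t_i=\frac{(\text{observed reward})\cdot\mathbb I\{I^t=i\}+\beta}{p^t_i},\qquad i\in[N].
\end{equation}
The bias $\beta>0$ comes from the EXP3.P algorithm of \citet{auer}. It makes the cumulative estimates unlikely to fall far below the cumulative rewards, even if the adversary is non-oblivious. We use $\beta=T^{-1/2}$ throughout. Logarithms are natural unless a base is shown.

\subsection{K-Player MAB Setting}
There are $K$ players and $N$ arms, with $2\le K<N$. In each round $t\in[T]$,
\begin{enumerate}
\item the players simultaneously pick arms $I^t=(I^t_1,\dots,I^t_K)$;
\item the adversary picks $r^t\in[0,1]^N$ without seeing $I^t$;
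\item a player who is alone on her arm $i$ receives $r^t_i$, and a player who collides receives $0$.
\end{enumerate}
Let $W^t$ be the total reward received in round $t$. The regret, as in \citet{alk}, is
\[
R_T=\max_{S\subseteq[N],\,|S|=K}\ \sum_{t=1}^T\sum_{i\in S}r^t_i-\sum_{t=1}^TW^t .
\]
We bound $\E[R_T]$, with the maximum inside the expectation.

\paragraph{Feedback}
In our algorithm a player observes only the reward she receives. In our lower bound she is also told whether she collided, and she may stay quiet (pick no arm and receive $0$).

\paragraph{Adversary}
Let $s\ge0$ and $1\le d\le T$ be integers. An \emph{$(s,d)$-adversary} has a state $\mu^t\in\{0,1\}^s$ and plays
\[
r^t=F_t(\mu^t;\,I^1,\dots,I^{t-d}),\qquad \mu^{t+1}=\Gamma_t(\mu^t,I^t;\,I^1,\dots,I^{t-d}).
\]
The functions $F_t,\Gamma_t$ are arbitrary. They may depend on the full description of the players' strategy, and they may be drawn at random, independently of the players' coins. Thus $(s,d)=(0,T)$ is the oblivious adversary, and $d=1$ is the fully adaptive one.

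\paragraph{Further assumptions}
The players have independent private coins and know $K,N,T,s,d$. As in \citet{blps} and \citet{gan}, they have distinct ranks in $[K]$. Player $1$ is the \emph{coordinator} and the others are \emph{followers}.

In Sections~\ref{sec:ideal} and~\ref{sec:real} we assume $T\ge100N$, since otherwise $R_T\le KT\le10K\sqrt{NT}$. There the players also round every observed reward down to a multiple of $1/T$. At the price of adding $K$ to the regret, we may then assume that all rewards are such multiples.

\section{Idealized Setting with a Secret Key}\label{sec:ideal}
We first suppose that in every round the players receive fresh common random variables, hidden from the adversary. The coordinator learns a vector $x$ whose entry $x_i$ is the desired probability that arm $i$ is occupied. The followers know only an outdated version $q$ of this vector, the \emph{base point}. We show that the coordinator alone can make up the difference, so that $q$ needs updating only about every $\sqrt T$ rounds.

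Let
\[
\X=\Big\{x\in[T^{-2},1-T^{-2}]^N:\ \sum_ix_i=K\Big\},\qquad \Q=\X\cap(T^{-5}\mathbb Z)^N ,
\]
so that $|\Q|\le T^{5N}$. For each $y\in\X$ fix a point $\Round(y)\in\Q$ within $T^{-5}$ of $y$ in every coordinate. To find one, round all coordinates down, and then round up as many off-grid coordinates as are needed to restore the sum. Write $\bar y_i=\min\{y_i,1-y_i\}$. We say that $x$ is \emph{close} to $q$ if
\[
|x_i-q_i|\le\frac{\bar q_i}{2KN}\qquad\text{for all }i\in[N].
\]

Alg.~\ref{alg:play} draws $K$ arms with marginals $q$ by systematic sampling \citep{madow}, and then lets the coordinator move.

\begin{algorithm}[ht]
\caption{Play rule (everyone knows $q\in\Q$; the coordinator also knows $x\in\X$)}\label{alg:play}
\begin{algorithmic}[1]
\State \textbf{Common randomness:} independent and uniform $j\in[N]$, $U\in[0,1)\cap T^{-5}\mathbb Z$, and a permutation $\pi$ of $[K]$
\State Let $h$ be the first arm maximizing $\bar q_h$. Order the arms as $j$, then $h$ (if $h\ne j$), then the rest
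\State In this order, cut $[0,K)$ into half-open intervals of lengths $q_i$
\State Let $S$ be the set of arms whose interval contains one of $U,U+1,\dots,U+K-1$
\State Assign the $\pi(k)$-th arm of $S$ to player $k$. Everyone plays her assigned arm, except that:
\If{$j\ne h$, $x_j>q_j$, the coordinator is assigned $h$, and $j\notin S$}
\State she moves to $j$ with probability $KN(x_j-q_j)/\min\{q_h,1-q_j\}$
\EndIf
\If{$j\ne h$, $x_j<q_j$, the coordinator is assigned $j$, and $h\notin S$}
\State she moves to $h$ with probability $KN(q_j-x_j)/\min\{q_j,1-q_h\}$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:play}
In Alg.~\ref{alg:play}, each arm is assigned to no follower with probability at least $1/K$. If $x$ is close to $q$, then the rule is well defined, causes no collision, and occupies arm $i$ with probability $x_i$. In that case the coordinator plays $i$ with probability
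\begin{equation}\label{eq:p}
p_i=x_i-(1-1/K)\,q_i\ \ge\ \frac{q_i}{2K}\ \ge\ \frac{x_i}{4K}.
\end{equation}
\end{lemma}

\paragraph{The learner}
The coordinator follows the regularized leader with a logarithmic barrier \citep{ahr}. Let
\[
\tau_0=\big\lceil\sqrt{NT/K}\,\big\rceil,\qquad \eta=\frac1{128K^2N\tau_0},\qquad \Phi(x)=-\sum_i\log\big(x_i(1-x_i)\big),
\]
and let $X(G)$ be the maximizer of $\eta\ip Gx-\Phi(x)$ over $\X$. She keeps a score vector $G$, initially $0$. Time is cut into blocks of at most $\tau_0$ rounds, and at the start of each block she sets $q=\Round(X(G))$.

Some rounds are designated \emph{Play} rounds. In such a round she applies Alg.~\ref{alg:play} with $x^t=X(G)$, computes $g^t$ from her own observation by Eqs.~\eqref{eq:est} and~\eqref{eq:p}, and adds $g^t$ to $G$. In other rounds $G$ does not change.

\begin{lemma}\label{lem:learner}
Whichever rounds are Play rounds, and whatever the coordinator plays and observes, $x^t$ is close to the current base point in every Play round. Moreover, for all $u\in\X$,
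\[
\sum_{t\in\Play}\ip{u-x^t}{g^t}\ \le\ 512K^2N^2\tau_0\log T+T/\tau_0 .
\]
\end{lemma}

The reason is that one update changes $x_i$ by only $O(\eta K\bar x_i)$. Both lemmas are proved in Appendix~\ref{app:ideal}.

\section{Multi-Player MABs without Shared Randomness}\label{sec:real}
We now supply the common randomness and the base points. Blocks have length $\tau=\min\{\tau_0,d\}$, and $\lfloor d/\tau\rfloor$ consecutive blocks form an \emph{epoch}. The last block and epoch may be shorter. An epoch lasts at most $d$ rounds, so the adversary can react to it only through its $s$ bits. The players agree on a new key in every epoch.

\paragraph{Keys and names}
A \emph{key} specifies, for each round $t$ of the epoch, the variables $(j^t,U^t,\pi^t)$ of Alg.~\ref{alg:play} and an arm $c^t(q)\in[N]$ for every $q\in\Q$. In a \emph{uniform} key all of these are independent and uniform.

A \emph{cell} is a pair (round, arm). A \emph{success} of a player is a cell in which she received a positive reward. It proves that nobody else played that cell.

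A \emph{name} consists of a point of $\Q$ and $n_1$ cells in distinct rounds of the epoch. Each epoch has a \emph{table} $\Tab$ that assigns a key to every name. The tables are a fixed part of the strategy, and the adversary knows them. If a name $o$ has point $q$, its \emph{beacon} is the set of cells $(t,c^t(q))$, where $c$ is taken from the key $\Tab(o)$.

\paragraph{Name, Coordinate and Play}
The coordinator (Alg.~\ref{alg:coord}) plays at random until she has $n_1$ successes. These, with her base point, form her name. She then plays its beacon. A follower (Alg.~\ref{alg:follow}) plays at random and looks for a name whose cells she did not play and whose beacon she never succeeds on. Once she holds the key, she learns the base points of later blocks by elimination. We call her \emph{settled} when she has decided on the base point of the current block.

\begin{algorithm}[ht]
\caption{Coordinator (one epoch; the score $G$ is carried over between epochs)}\label{alg:coord}
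\begin{algorithmic}[1]
\For{each block}
\State $q\gets\Round(X(G))$
\For{each round $t$ of the block}
\If{she has fewer than $n_1$ successes in this epoch} \Comment{Name}
\State Play a uniformly random arm
\State At the $n_1$-th success, form the name $O$ from $q$ and these successes; take key $\Tab(O)$
\ElsIf{she has fewer than $n_1+4n_2$ in this epoch, or fewer than $n_3$ in this block}
\State Play $c^t(q)$ \Comment{Coordinate}
\Else
\State Apply Alg.~\ref{alg:play} with $q$ and $x^t=X(G)$; set $G\gets G+g^t$ \Comment{Play}
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Follower $k$ (one epoch)}\label{alg:follow}
\begin{algorithmic}[1]
\State Discard any old key. Privately draw independent uniform arms $a^t_k$ for all rounds $t$
\For{each block}
\State Become unsettled and set $\mathcal C\gets\Q$
\For{each round $t$ of the block}
\If{settled on a point $q'$}
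\State Play the arm that Alg.~\ref{alg:play} assigns to player $k$, using $q'$ and her key
\Else
\State Play $a_k^t$
\If{this is a success and she holds a key}
\State Delete from $\mathcal C$ all $q'$ with $c^t(q')=a^t_k$. If exactly one is left, settle on it
\ElsIf{this is a success}
\State List the names $o$ such that she played no cell of $o$, and this is her $n_2$-th success after the last round of $o$
\State \emph{Test} them in a fixed order: $o$ passes if its beacon avoids these $n_2$ successes
\State At the first $o$ that passes, stop testing, take key $\Tab(o)$, and settle on the point of $o$
\EndIf
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters}
Fix the adversary's functions and everything that happened before an epoch. During the epoch the adversary is then a time-dependent automaton with $2^s$ states. We call this automaton, together with the initial score $G$, a \emph{scenario}. The score is determined by the coordinator's past arms and rewards, so it takes at most $(N(T+1))^T$ values. Hence an epoch has at most
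\[
\Lambda=(N(T+1))^T\cdot2^s\cdot\big((T+1)^N\,2^{sN^K}\big)^{2^sT}
\]
scenarios, and $\log\log\Lambda=O(s+K\log T)$. We set $\delta=T^{-6}$, $M=\lceil T^5\log(T^2(N+1)\Lambda)\rceil$, and
\[
n_1=\Big\lceil N\log\frac{K^2M}\delta\Big\rceil,\quad
n_2=\Big\lceil N\log\frac{2KM|\Q|(NT)^{n_1}}\delta\Big\rceil,\quad
n_3=\Big\lceil 2N\log\frac{KT|\Q|}\delta\Big\rceil .
\]
Thus $n_1\le n_2=O\big(N^2(s+K\log T)\log T\big)$ and $n_3=O(N^2\log T)$.

\begin{theorem}\label{thm:upper}
There are tables such that, if the players run Alg.~\ref{alg:coord} and~\ref{alg:follow}, then against every $(s,d)$-adversary
\[
\E[R_T]\ \le\ C\,K^{3/2}N^{5/2}\sqrt T\log T\ +\ C\,KN^3\,\frac{(s+K\log T)\,T}{d}\,\log T ,
\]
where $C$ is an absolute constant. Tables filled with independent uniform keys have this property with probability at least $1-1/T$.
\end{theorem}

We compare each epoch with an \emph{ideal run} in the same scenario. It differs from the real run in three ways.
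\begin{enumerate}
\item The coordinator's key is a fresh uniform key.
\item Followers test no names. A keyless follower is handed the key, and settles on the current base point, right after her $n_2$-th success following the Name phase.
\item If a follower is unsettled when a Play round begins, she is handed the key and settles on the current base point at once. We call this a \emph{rescue}.
\end{enumerate}
Let $\nu^t$ be the number of arms with $r^t_i>0$. With sums over the rounds of one epoch, define
\[
V=\sum_{t\notin\Play}\nu^t+\sum_{t\in\Play}\big(\ip{x^t}{g^t}-W^t\big),\qquad
D_i=\sum_{t\in\Play}(r^t_i-g^t_i),\qquad Y_i=\min\{e^{\beta D_i},T^3\}.
\]

\begin{lemma}\label{lem:idealrun}
Consider the ideal run of an epoch with $b$ blocks and $\ell$ rounds, in any scenario. A rescue occurs with probability at most $2\delta$. Moreover, $\E[Y_i]\le1$ for all $i$, and
\[
\E[V]\le eKN(n_1+4n_2+b\,n_3)+4KN\beta\ell .
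\]
\end{lemma}

\begin{lemma}\label{lem:table}
With probability at least $1-T^{-2}$, a table of independent uniform keys has the following property. In every scenario, the expectation of each of $V,Y_1,\dots,Y_N$ in the real run exceeds its expectation in the ideal run by at most $1/T$.
\end{lemma}

Lemma~\ref{lem:idealrun} is proved in Appendix~\ref{app:run}. Lemma~\ref{lem:table} is the heart of the argument, and is proved in Section~\ref{sec:table}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $T$ epochs, so with probability at least $1-1/T$ all tables satisfy Lemma~\ref{lem:table}. Fix such tables. By averaging, we may assume that the adversary is deterministic. We mark the quantities of epoch $f$ by a superscript $(f)$.

Let $S$ be the best set in hindsight and put $u=(1-\frac1T)\mathbf 1_S+\frac K{NT}\mathbf 1\in\X$. A round that is not a Play round contributes at most $\nu^t$ to the regret. A Play round contributes at most
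\[
\frac KT+\ip u{r^t-g^t}+\ip{u-x^t}{g^t}+\big(\ip{x^t}{g^t}-W^t\big).
\]
We sum over rounds and add $K$ for the rounding of rewards. On every sample path this gives
\begin{equation}\label{eq:decomp}
R_T\le2K+\underbrace{512K^2N^2\tau_0\log T+T/\tau_0}_{\text{Lemma~\ref{lem:learner}}}
+\underbrace{\sum_i\Big(\sum_fD_i^{(f)}\Big)^+}_{\text{estimation}}+\underbrace{\sum_fV^{(f)}}_{\text{coordination}} .
\end{equation}
Given the past, each epoch is a real run in some scenario. So Lemmas~\ref{lem:idealrun} and~\ref{lem:table} bound the conditional expectations of $V^{(f)}$ and $Y_i^{(f)}$.

\emph{Estimation.} We have $\E[Y_i^{(f)}\mid\text{past}]\le1+1/T$, and hence $\E\prod_fY_i^{(f)}\le e$. By Markov's inequality, some $Y_i^{(f)}$ equals $T^3$ with probability at most $2/T^2$. In that case we use $\sum_fD_i^{(f)}\le T$. Otherwise $(\sum_fD_i^{(f)})^+\le\beta^{-1}\log(1+\prod_fY_i^{(f)})$. By Jensen's inequality,
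\[
\E\Big(\sum_fD_i^{(f)}\Big)^+\le\sqrt T\log(1+e)+2/T\le2\sqrt T .
\]

\emph{Coordination.} A full epoch has at least $d/2$ rounds. So there are at most $3T/d$ epochs, and at most $T/\tau_0+2T/d$ blocks. Therefore
\[
\E\sum_fV^{(f)}\le eKN\Big[(n_1+4n_2)\frac{3T}d+n_3\Big(\frac T{\tau_0}+\frac{2T}d\Big)\Big]+4KN\sqrt T+1 .
\]
Substituting these two bounds and the values of $\tau_0,n_1,n_2,n_3$ into Eq.~\eqref{eq:decomp} proves the theorem.
\end{proof}

\textbf{Remark:} The restriction on the adversary entered only through the number of scenarios. Let $\mathcal A$ be any finite family of at least three deterministic, fully adaptive adversaries, with no limit on their memory. Run the algorithm with $d=T$ and $\Lambda=(N(T+1))^TN^{KT}|\mathcal A|$, where $N^{KT}$ bounds the number of histories before an epoch. The same proof gives regret $\mathrm{poly}(N)\cdot\tO(\sqrt T+\log\log|\mathcal A|)$ against all members of $\mathcal A$. For example, one strategy has $\tO(\sqrt T)$ regret against all adversaries computed by Boolean circuits of size $2^{\sqrt T}$.

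\subsection{One Table for All Adversaries}\label{sec:table}
The adversary is chosen after the table, so we need a failure probability well below $1/\Lambda$ for each scenario. We obtain it from an $M$-th moment. This amounts to showing that a run is nearly ideal even after $KM$ entries of the table have been exposed.

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Fix a scenario. Let $\psi$ be one of $(V+KT)/T^3,\ Y_1/T^3,\dots,Y_N/T^3$. By Lemma~\ref{lem:learner} and Eq.~\eqref{eq:p}, we always have $0\le\ip{x^t}{g^t}\le4K(1+\beta N)$, so $\psi\in[0,1]$. Let $\varphi_0$ be the expectation of $\psi$ in the ideal run, and $\varphi(\Tab)$ its expectation in the real run with table $\Tab$.

Draw a random table and perform $M$ real runs with it, all in this scenario and with independent coins. If $\psi_1,\dots,\psi_M$ are the resulting values, then $\E[\varphi(\Tab)^M]=\E[\psi_1\cdots\psi_M]$. We will show that
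\begin{equation}\label{eq:step}
\E[\psi_m\mid\text{runs }1,\dots,m-1]\le\varphi_0+5\delta\qquad\text{for all }m\le M .
\end{equation}

\emph{Step 1: what earlier runs reveal.} A run accesses the table by testing a name, or by reading an entry when a player takes it as her key. It reads at most $K$ entries and tests each name at most $K$ times. An entry that passes a test is then read.

Condition on the coins of the earlier runs, the answers to their tests, and the entries they read. Each access concerns one entry, and is determined by the coins and the previous answers. So the entries are still independent. Those in a set $B$ of at most $KM$ names have been read, and are fixed. Every other entry is uniform conditioned on failing at most $KM$ specified tests.

A uniform key passes a given test with probability
\[
(1-1/N)^{n_2}\le\frac{\delta}{2KM\,|\Q|(NT)^{n_1}},
\]
and there are at most $|\Q|(NT)^{n_1}$ names. So for $o\notin B$, the conditional law of $\Tab(o)$ is within total variation distance $\delta$ of uniform, and is pointwise at most twice uniform. All probabilities in Steps 2 and 3 are under this conditioning.

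\emph{Step 2: a hybrid run.} The \emph{hybrid run} uses the coins of run $m$ and follows the rules of the ideal run, except that its key is $\Tab(O)$. Here $O$ is the coordinator's name in the hybrid run. It depends only on the coins, since all players play their private random arms during the Name phase. If that phase never ends, no key is used, and references to $O$ below are void. We define four bad events.

\begin{itemize}
\item[$E_1$:] For some follower $k$, some name in $B$ contains none of the cells $(t,a^t_k)$.

The arms $a^t_k$ are independent of $B$, so $\Pr[E_1]\le K\cdot KM(1-1/N)^{n_1}\le\delta$. The cells of $O$ are successes of the coordinator, so none of them has the form $(t,a_k^t)$. Hence $O\notin B$ unless $E_1$ occurs.

\item[$E_2$:] In the hybrid run, some follower, while keyless, has $n_2$ successes after the last round of a name $o\notin B\cup\{O\}$, and the first $n_2$ of them avoid the beacon of $o$.

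Condition also on the coins and on $\Tab(O)$. This determines the hybrid run and does not change the laws of the other entries. A union bound over followers and names gives $\Pr[E_2]\le\delta$.

\item[$E_3$:] $O\notin B$ and $\Tab(O)\ne\omega$.

Here $\omega$ is a uniform key independent of the coins, which we couple optimally with $\Tab(O)$ given the coins. By Step 1, $\Pr[E_3]\le\delta$.

\item[$E_4$:] A rescue occurs in the ideal run with these coins and the key $\omega$.

By Lemma~\ref{lem:idealrun}, $\Pr[E_4]\le2\delta$.
\end{itemize}

\emph{Step 3: the three runs agree.} Suppose that no bad event occurs. Then the hybrid run equals the ideal run, and it has no rescue. We show by induction over rounds that the real run equals the hybrid run. They can first differ only in whether a keyless follower takes a key, or in which key and point she takes.

Such a follower has played $a^t_k$ in every round of the epoch so far. Since $E_1$ fails, she never lists a name in $B$. Since $E_2$ fails, no name outside $B\cup\{O\}$ passes her test. She played no cell of $O$, so she lists $O$ exactly at her $n_2$-th success after the Name phase.

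There was no rescue, so the epoch has had no Play round up to that moment. Thus $G$ has not changed, and the base point is still the point of $O$. The coordinator has played the beacon of $O$ in every round since the Name phase, so the follower's successes avoid it. Therefore $O$ passes, and she takes the same key and point, at the same time, as in the hybrid run.

The real and ideal runs thus agree with probability at least $1-5\delta$, which proves Eq.~\eqref{eq:step}.

\emph{Step 4: union bound.} By Eq.~\eqref{eq:step}, $\E[\varphi(\Tab)^M]\le(\varphi_0+5\delta)^M$. Markov's inequality gives
\[
\Pr\big[\varphi(\Tab)>\varphi_0+T^{-4}\big]\le\Big(\frac{\varphi_0+5\delta}{\varphi_0+T^{-4}}\Big)^M\le(1-T^{-5})^M\le\frac1{T^2(N+1)\Lambda}.
\]
We sum over the scenarios and the $N+1$ choices of $\psi$. An error of $T^{-4}$ in $\psi$ is an error of $1/T$ in $V$ or $Y_i$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
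We now let the players observe collisions and stay quiet.

\begin{theorem}\label{thm:lower}
For all $2\le K<N$ there is $c_{K,N}>0$ such that the following holds. For all $T,s,d$ and every strategy without shared randomness, some $(s,d)$-adversary forces
\[
\E[R_T]\ \ge\ c_{K,N}\cdot\max\Big\{\sqrt T,\ \frac{\min\{T,\ (s+1)T/d\}}{\log(2d)}\Big\}.
\]
\end{theorem}

For the second term, the adversary uses $K+2$ reward vectors. The \emph{neutral} vector is $1$ on the arms in $[K+1]$ and $0$ elsewhere. Each of the other vectors is obtained from it by zeroing one arm of $[K+1]$. The best $K$ arms collect at least a fraction $K/(K+1)$ of the total reward. So $R_T$ is at least the sum of the \emph{gains} $\frac K{K+1}\|r^t\|_1-W^t$. For a law $P$ of the joint action, let $v(P)$ be the largest expected gain among the $K+2$ vectors.

\begin{lemma}\label{lem:oneround}
Let $\gamma=(2K(K+1))^{-2}$.
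\begin{enumerate}
\item[(a)] The expected gain of the neutral vector, and hence $v(P)$, is at least the probability of a collision.
\item[(b)] $|v(P)-v(Q)|\le K\cdot\TV(P,Q)$ for all laws $P,Q$.
\item[(c)] If the players' actions are independent under $Q$, then $v(Q)\ge\gamma$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:oneround}. By this lemma, the adversary's gain is small only when the players use correlation that it does not know. Our adversary spends its memory on exactly those rounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the $\sqrt T$ term, give reward $1$ to $K-1$ arms, independent fair bits to two more arms, and $0$ to the rest. The players earn at most $(K-\frac12)T$ in expectation, while the best set earns $(K-\frac12)T+\Omega(\sqrt T)$. We turn to the second term.

\emph{The adversary.} Let
\[
b=\lceil K\log_2(N+2)\rceil,\qquad m=\min\{\lfloor s/b\rfloor,\ \lceil d/2\rceil-1\}.
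\]
A list of at most $m$ joint actions fits in $s$ bits. Cut time into windows of $d$ rounds, and call the complete odd-numbered windows \emph{active}. There are at least $T/(4d)$ of them. Outside active windows the adversary plays the neutral vector.

Let $J$ be an active window, and let $J^-$ be the preceding window (empty if $J$ is the first). Let $\mathcal H$ be the history of actions before $J^-$. The adversary sees $\mathcal H$ throughout $J$.

During $J$ we maintain a list, initially empty, whose value before round $t$ is $L^t$. As long as it has at most $m$ entries, the adversary computes the law $P^t$ of $I^t$ given $(\mathcal H,L^t)$, and plays a vector attaining $v(P^t)$. If $v(P^t)<\gamma/2$, the round is \emph{recorded}, meaning that $I^t$ is appended to the list. Once the list has $m+1$ entries, recording stops and the adversary plays the neutral vector for the rest of $J$. On inputs of probability zero it plays the neutral vector and does not record.

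This is well defined by induction on $t$. The pair $(\mathcal H,L^t)$ determines which rounds of $J$ up to $t$ are recorded, and all rewards up to $t$. In particular, the first $m$ entries determine the time of the $(m+1)$-th. The value of that last entry is used only in the analysis. So we have defined a deterministic $(s,d)$-adversary.

By Lemma~\ref{lem:oneround}(a), the expected gain of every round is at least its collision probability. We will show that, given $\mathcal H$, the expected gain in $J^-\cup J$ is at least
\[
\chi_0=\frac{c\,(m+1)}{\log(2d)},
\]
where $c>0$ depends only on $K$. The sets $J^-\cup J$ are disjoint and $m+1\ge\min\{(s+1)/b,\ d/2\}$, so this proves the theorem. From now on we condition on $\mathcal H$.

\emph{Forcing the collision feedback.} The history $\mathcal H$ determines all earlier feedback. So the event that it occurs is an intersection of events, each about the coins of one player, and the players' coins remain independent.

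Let $Z$ specify the set of colliding players in each round of $J^-\cup J$. For a value $z$ of $Z$, define the \emph{$z$-forced run} as follows. It uses the same coins and the same adversary. In $J^-\cup J$, however, a player is told that she collided exactly when $z$ says so, and otherwise she sees the reward of her arm (or $0$ if she is quiet). Strategies are extended arbitrarily to impossible observations.

In the forced run, a value of $L^t$ fixes all rewards up to $t$. With these rewards and $z$ fixed, each player's actions are a function of her own coins. The list takes the given value exactly when each player's actions in the recorded rounds match it. This is again a product event. Hence the law $Q^t_z$ of $I^t$ given $L^t$ in the forced run is a product law.

\emph{Few rounds are recorded.} Let $L$ be the final list, and let $Q_z$ be its law in the $z$-forced run. On the event $Z=z$ the true and forced runs coincide, so $\Pr[Z=z,L=l]\le Q_z(l)$. Writing $H$ for entropy, we get
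\[
\E_Z\,\KL(P_{L\mid Z}\,\|\,Q_Z)\le H(Z),\qquad \E_Z\,\KL(P_{L\mid Z}\,\|\,P_L)\le H(Z).
\]
The second inequality holds because its left side is the mutual information of $Z$ and $L$. Let $P^t_Z$ be the true law of $I^t$ given $(Z,L^t)$. Whether round $t$ is recorded is a function of $L^t$, so the chain rule gives
\[
\E\sum_{t\text{ recorded}}\Big[\KL(P^t_Z\|Q^t_Z)+\KL(P^t_Z\|P^t)\Big]\le2H(Z).
\]
In a recorded round $v(P^t)<\gamma/2$, while $v(Q^t_Z)\ge\gamma$ by Lemma~\ref{lem:oneround}(c). Part (b) then gives $\TV(P^t,Q^t_Z)\ge\gamma/(2K)$. By Pinsker's inequality and the triangle inequality, the bracket is at least $\kappa=(\gamma/(2K))^2$. Therefore
\begin{equation}\label{eq:records}
\E|L|\le2H(Z)/\kappa .
\end{equation}

Let $\chi$ be the expected number of rounds of $J^-\cup J$ in which a collision occurs.

\emph{Case 1: $\chi\ge\chi_0$.} The expected gain is at least $\chi\ge\chi_0$.

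\emph{Case 2: $\chi<\chi_0$.} A round with collision probability $\xi$ contributes at most $\xi\log(e2^K/\xi)$ to $H(Z)$. There are at most $2d$ rounds, so concavity gives $H(Z)\le\chi\log(e2^{K+1}d/\chi)$. This expression increases with $\chi$ up to $2^{K+1}d$. For $c\le1$ we have $\chi_0\le2^{K+1}d$, and so
\[
H(Z)\le\chi_0\log\frac{e2^K(2d)^2}{c}\le c\,(m+1)\Big(2+\log_2\frac{e2^K}c\Big).
\]
Choose $c\le\gamma/12$ so small that the right side is at most $\kappa(m+1)/4$. By Eq.~\eqref{eq:records} and Markov's inequality, $|L|\le m$ with probability at least $1/2$. On that event, at least $d-m\ge d/2$ rounds of $J$ have conditional expected gain $v(P^t)\ge\gamma/2$. All other conditional expected gains are nonnegative. So the expected gain is at least $\gamma d/8\ge\chi_0$.
\end{proof}

\begin{corollary}
Fix $2\le K<N$. With or without collision information, the minimax regret against $(s,d)$-adversaries is $\tilde\Theta(\min\{T,\sqrt T+(s+1)T/d\})$. For $s=0$ and $d=d(T)$, it is $o(T)$ if and only if $d\to\infty$.
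\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and the bound $R_T\le KT$. Now let $s=0$. If $d$ is bounded along a subsequence, Theorem~\ref{thm:lower} gives linear regret along it. If $d>\sqrt T$, Theorem~\ref{thm:upper} gives $\tO(\sqrt T)$.

If $2\le d\le\sqrt T$, restart the algorithm every $d^2$ rounds with horizon $d^2$, padding the last segment with zero rewards. Given the past, the adversary is a $(0,d)$-adversary on each segment. The regret is at most the sum of the regrets on the segments, which is $O(T\log^2d\,/d)$.
\end{proof}

\section{Discussion and Conclusions}
Linear regret in non-oblivious multi-player bandits requires an adversary that can track nearly all recent play. Against slower or smaller adversaries the players can learn, at a cost of about $s+1$ every $d$ rounds. Observing collisions changes this cost by at most logarithmic factors, for fixed $K$ and $N$.

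Our upper bound is information-theoretic. The tables and the followers' search have size $\exp(O(N(s+K\log T)\log T))$. For fixed $K$ and $N$, this is quasi-polynomial in $T$ when $s$ is polylogarithmic. We do not know whether the same regret is attainable in polynomial time without collision information. The optimal dependence on $K$ and $N$ is also open, as is adaptation to unknown $s$ and $d$.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2008)]{ahr} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
\bibitem[Ahlswede(1978)]{ahlswede} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 1978.
\bibitem[Alatur et~al.(2019)Alatur, Levy, and Krause]{alk} P.~Alatur, K.~Y. Levy, and A.~Krause. Multi-player bandits: The adversarial case. arXiv:1902.08036, 2019.
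\bibitem[Arora et~al.(2012)]{adt} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. \emph{ICML}, 2012.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 2002.
\bibitem[Bavly and Neyman(2014)]{bn} G.~Bavly and A.~Neyman. Online concealed correlation and bounded rationality. \emph{Games and Economic Behavior}, 2014.
\bibitem[Bavly and Peretz(2019)]{bp} G.~Bavly and R.~Peretz. Limits of correlation in repeated games with bounded memory. \emph{Games and Economic Behavior}, 2019.
\bibitem[Boursier and Perchet(2022)]{survey} E.~Boursier and V.~Perchet. A survey on multi-player bandits. arXiv:2211.16275, 2022.
\bibitem[Bubeck et~al.(2020)Bubeck, Li, Peres, and Sellke]{blps} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. \emph{COLT}, 2020.
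\bibitem[Cachin and Maurer(1997)]{cm} C.~Cachin and U.~Maurer. Unconditional security against memory-bounded adversaries. \emph{CRYPTO}, 1997.
\bibitem[Chung et~al.(2020)]{cglq} K.-M. Chung, S.~Guo, Q.~Liu, and L.~Qian. Tight quantum time-space tradeoffs for function inversion. \emph{FOCS}, 2020.
\bibitem[Dey et~al.(2010)]{djls} B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~Sarwate. Coding against delayed adversaries. \emph{ISIT}, 2010.
\bibitem[Gan(2026)]{gan} C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
\bibitem[Gossner and Tomala(2007)]{gt} O.~Gossner and T.~Tomala. Secret correlation in repeated games with imperfect monitoring. \emph{Mathematics of Operations Research}, 2007.
\bibitem[Impagliazzo and Kabanets(2010)]{ik} R.~Impagliazzo and V.~Kabanets. Constructive proofs of concentration bounds. \emph{RANDOM}, 2010.
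\bibitem[Madow(1949)]{madow} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 1949.
\bibitem[Newman(1991)]{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.
\bibitem[Rosenski et~al.(2016)]{rss} J.~Rosenski, O.~Shamir, and L.~Szlak. Multi-player bandits: A musical chairs approach. \emph{ICML}, 2016.
\bibitem[Shi and Shen(2020)]{shi} C.~Shi and C.~Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. arXiv:2011.01090, 2020.
\bibitem[Unruh(2007)]{unruh} D.~Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Analysis of the Play rule and the learner (Lemmas~\ref{lem:play} and~\ref{lem:learner})}\label{app:ideal}

\begin{proof}[Proof of Lemma~\ref{lem:play}]
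Every interval is shorter than $1$ and has its endpoints on the grid. So $|S|=K$ and $\Pr[i\in S\mid j]=q_i$. Arm $i$ is therefore assigned to a follower with probability $(1-1/K)q_i\le1-1/K$.

Given $j\ne h$, the intervals of $j$ and $h$ are adjacent, so both arms lie in $S$ with probability $(q_j+q_h-1)^+$. Hence
\[
\Pr[h\in S,\ j\notin S\mid j]=\min\{q_h,1-q_j\},\qquad \Pr[j\in S,\ h\notin S\mid j]=\min\{q_j,1-q_h\}.
\]
Both are at least $\bar q_j$, because $\bar q_h\ge\bar q_j$. If $x$ is close to $q$, the moving probabilities are thus at most $1/2$. The coordinator moves only to an arm outside $S$, so there is no collision.

Fix $i\ne h$. A move affects arm $i$ only if $j=i$, which has probability $1/N$. The coordinator is assigned any given arm of $S$ with probability $1/K$. So the moves change the probability that $i$ is occupied by exactly $x_i-q_i$. The same then holds for $h$, since the occupation probabilities and the $x_i$ both sum to $K$.

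Subtracting the followers' share gives $p_i=q_i/K+(x_i-q_i)\ge q_i/(2K)$. Finally, closeness gives $x_i\le2q_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Write $\|g\|_y^2=\sum_i\bar y_i^2g_i^2$. Let $y=X(G)$, $x=X(G+\Delta)$, and $\rho^2=\sum_i(x_i-y_i)^2/\bar y_i^2$. We first show that
\begin{equation}\label{eq:stab}
\eta\|\Delta\|_y\le1/2\quad\Longrightarrow\quad\rho\le2\eta\|\Delta\|_y .
\end{equation}
Adding the first-order optimality conditions of $x$ and $y$ gives
\[
\ip{\nabla\Phi(x)-\nabla\Phi(y)}{x-y}\le\eta\ip\Delta{x-y}\le\eta\|\Delta\|_y\,\rho .
\]
The left side equals
\[
\sum_i(x_i-y_i)^2\Big(\frac1{x_iy_i}+\frac1{(1-x_i)(1-y_i)}\Big)\ \ge\ \sum_i\frac{(x_i-y_i)^2}{\bar y_i(\bar y_i+|x_i-y_i|)}\ \ge\ \frac{\rho^2}{1+\rho}.
\]
So $\rho/(1+\rho)\le\eta\|\Delta\|_y$, which implies Eq.~\eqref{eq:stab}.

\emph{Closeness.} Fix a block, let $y=X(G)$ at its start, and let $q=\Round(y)$. Then $|y_i-q_i|\le T^{-3}\bar q_i$, and in particular $\bar y_i\le2\bar q_i$. Whenever $x^t$ is close to $q$, Eq.~\eqref{eq:p} gives
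\begin{equation}\label{eq:gnorm}
\max\{\|g^t\|_y,\ \|g^t\|_{x^t}\}\le4K(1+\beta\sqrt N)\le8K .
\end{equation}
Suppose that closeness held in the Play rounds of the block before round $t$. Then the sum $\Delta$ of their estimates has $\|\Delta\|_y\le8K\tau_0$. By Eq.~\eqref{eq:stab},
\[
|x^t_i-y_i|\le16\eta K\tau_0\,\bar y_i\le\frac{\bar q_i}{4KN}.
\]
Since $T^{-3}\le1/(4KN)$, the point $x^t$ is close to $q$. This completes the induction.

\emph{Regret.} Let $x^{t+}$ be the value of $X(G)$ just after the update of round $t$. We have $0\le\Phi\le4N\log T$ on $\X$. The usual be-the-leader induction therefore gives
\[
\sum_{t\in\Play}\ip{u-x^{t+}}{g^t}\le\frac{4N\log T}\eta=512K^2N^2\tau_0\log T .
\]
By Cauchy--Schwarz and Eqs.~\eqref{eq:stab} and~\eqref{eq:gnorm}, we also have $\ip{x^{t+}-x^t}{g^t}\le2\eta(8K)^2\le1/\tau_0$. Summing over Play rounds and adding the two bounds finishes the proof.
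\end{proof}

\subsection{Analysis of the ideal run (Lemma~\ref{lem:idealrun})}\label{app:run}
Condition on all actions, coins and key components of the rounds before $t$. This determines $r^t$, the phase of round $t$, and which followers are settled. The coins and key components of round $t$ are still independent and uniform.

A follower deletes candidates only in Coordinate rounds. In those rounds the coordinator occupies $c^t(q)$, so the true base point $q$ is never deleted. Thus every settled follower uses the right key and the right base point.

\paragraph{Rounds that are not Play rounds}
The coordinator and the unsettled followers play independent uniform arms, independently of the settled followers. By symmetry they all have the same conditional probability $\sigma^t$ of a success. By Lemma~\ref{lem:play}, an arm is free of settled followers with probability at least $1/K$. So
\[
\sigma^t\ge\frac{\nu^t}N\Big(1-\frac1N\Big)^{K-1}\frac1K\ge\frac{\nu^t}{eKN}.
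\]
The coordinator has at most $n_1+4n_2+bn_3$ successes outside Play rounds. Therefore
\[
\E\sum_{t\notin\Play}\nu^t\le eKN(n_1+4n_2+bn_3).
\]

\paragraph{Play rounds}
All followers are settled, and $x^t$ is close to $q$ by Lemma~\ref{lem:learner}. By Lemma~\ref{lem:play}, the conditional mean of $\ip{x^t}{g^t}-W^t$ is $\beta\sum_ix^t_i/p^t_i\le4KN\beta$. This proves the bound on $\E[V]$.

Next let $\zeta=r^t_i-r^t_i\,\mathbb I\{I^t_1=i\}/p^t_i$. It is at most $1$, has conditional mean $0$, and has conditional second moment at most $1/p^t_i$. Using $e^w\le1+w+w^2$ for $w\le1$, we get
\[
\E\big[e^{\beta(r^t_i-g^t_i)}\mid\text{past}\big]=e^{-\beta^2/p_i^t}\,\E\big[e^{\beta\zeta}\mid\text{past}\big]\le e^{-\beta^2/p^t_i}\big(1+\beta^2/p^t_i\big)\le1 .
\]
Hence $\E[Y_i]\le\E[e^{\beta D_i}]\le1$.

\paragraph{Rescue of a keyless follower}
Let $A$ and $A'$ count the successes of the coordinator and of this follower after the Name phase. Stop when she gets the key or a Play round begins. Until then their success probabilities are equal. For indicators $\alpha,\alpha'$ we have $(3/2)^\alpha(1/2)^{\alpha'}\le1+\alpha/2-\alpha'/2$. So $(3/2)^A(1/2)^{A'}$ is a supermartingale that starts at $1$.

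A rescue requires $A\ge4n_2$ and $A'<n_2$. This has probability at most $(2/3)^{4n_2}2^{n_2}\le2^{-n_2}$. Summed over followers, it is at most $\delta$.

\paragraph{Rescue of a follower who holds the key}
A follower who gets the key settles for the rest of that block. So a follower rescued while holding the key has held it since the start of the block. Fix the follower, the block, and a point $q'\ne q$. Let $A$ count the coordinator's successes in the block, and stop when a Play round begins.

While $q'\in\mathcal C$, the follower is unsettled. The arm $c^t(q')$ is independent of all actions in round $t$, so $q'$ is deleted with conditional probability $\sigma^t/N$. The process $\mathbb I\{q'\in\mathcal C\}(1+1/N)^A$ is therefore multiplied, in conditional expectation, by at most $1-\sigma^t/N+\sigma^t/N=1$.

A Play round requires $A\ge n_3$. So $q'$ survives until one with probability at most $(1+1/N)^{-n_3}\le e^{-n_3/(2N)}$. Summed over followers, blocks and points, this is at most $\delta$. Together with the previous case, a rescue has probability at most $2\delta$. \qed

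\subsection{The one-round game (Lemma~\ref{lem:oneround})}\label{app:oneround}
For $i\in[K+1]$, let $\theta_i$ be the probability that exactly one player is on arm $i$. Then $w=K-\sum_i\theta_i$ is the expected number of players who are not alone on an arm of $[K+1]$. The neutral vector has expected gain $w$, which proves (a). The vector that zeroes arm $i$ has expected gain $w+\theta_i-K/(K+1)$. Part (b) holds because the players' total reward lies in $[0,K]$.

For (c), let $\alpha=1/(2K(K+1))$, so that $\gamma=\alpha^2$. Suppose first that every player has two arms in $[K+1]$ that she plays with probability at least $\alpha$ each. Since $2K>K+1$, two players share such an arm. By independence they collide with probability at least $\alpha^2$, and (a) applies.

Otherwise, there are a player and an arm $i\in[K+1]$ such that she plays each of the other $K$ arms of $[K+1]$ with probability less than $\alpha$. She is alone on an arm of $[K+1]$ with probability at least $1-w$, so $\theta_i\ge1-w-K\alpha$. Zeroing arm $i$ then gains at least
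\[
\frac1{K+1}-K\alpha=\frac1{2(K+1)}\ge\gamma .
\]
This proves (c). \qed

\end{document}
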